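# Sharp Limits on the Contraction Rate of Adjoint-based SQP with Inexact Jacobians for Nonlinear Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint-based sequential quadratic programming (SQP) combines a positive semidefinite Hessian approximation, such as the Gauss-Newton matrix, with inexact constraint Jacobians. Its local contraction rate is usually compared with the exact-Jacobian rate $\kappa_{\rm GN}$, which Hespanhol and Quirynen recover with block-wise rank-one updates. This paper shows that a fixed inexact Jacobian can beat $\kappa_{\rm GN}$, and it determines the largest possible gain when the Hessian error is semidefinite. Consider a regular minimizer with a fixed active set and a Jacobian error of rank $r$. If the exact Hessian dominates its approximation, the spectral radius of the iteration matrix is at least $\tan^2\big(\arctan\sqrt{\kappa_{\rm GN}}/(2r+1)\big)$. If the approximation dominates, the same bound holds with hyperbolic functions. For every $r$, both bounds are attained on optimal control problems with two states and an error of rank at most one in each Jacobian block. They follow from a sharp family of eigenvalue inequalities that needs only a one-sided bound on the Hessian. This family also gives a horizon-independent bound for semidefinite errors, and a sharp threshold on the indefiniteness needed for contraction rate zero.

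**AMS classification:** 49M37; 90C55; 65K05; 15A42

## 1. Introduction

Nonlinear model predictive control requires the repeated solution of an optimal control problem (OCP), and the evaluation of derivatives is often a large part of the cost. Real-time SQP methods therefore replace the Hessian of the Lagrangian by a positive semidefinite matrix, most often of Gauss-Newton type [11]. Adjoint-based methods also approximate the Jacobian of the dynamics, and they correct the gradient so that the fixed points remain Karush-Kuhn-Tucker (KKT) points [2, 4]. The approximate Jacobian can be frozen, or it can be updated by a quasi-Newton formula such as the two-sided rank-one (TR1) update [7].

The local speed of such a method is measured by the spectral radius of its iteration matrix. Hespanhol and Quirynen [9] study TR1 updates that act separately on each stage of the OCP. Under assumptions that include uniform linear independence of the steps, they prove that the Jacobian error tends to zero on the null space of the active constraints. They conclude that the limiting contraction rate equals the rate $\kappa_{\rm GN}$ obtained with exact Jacobians [9, Corollary 3.9]. To obtain superlinear convergence, they update the Hessian as well.

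This leaves open whether $\kappa_{\rm GN}$ is the best rate that a Jacobian approximation can deliver. The existing analyses address other questions. The spectrum for exact Jacobians is known from the theory of constraint preconditioners [10]. For inexact Jacobians, the bounds in [1, 13] limit how far the eigenvalues can spread. Iterated sensitivities [12] tie the rate of the optimizer to that of the forward problem, and Anderson acceleration [5] speeds up linearly convergent SQP by combining several iterates. We are not aware of an earlier sharp lower bound on the spectral radius over all Jacobian approximations.

### 1.1 Contributions and outline

We show that a Jacobian error can compensate for a Hessian error, and we find the exact limit of this effect. Let $W$ be the exact Hessian and $H$ its approximation, both restricted to the null space of the active affine constraints. Let $\kappa(A)$ be the contraction rate for a Jacobian approximation $A$ whose error has rank $r$, with no restriction on its size or sparsity. If $W\succeq H$, then

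$$
\arctan\sqrt{\kappa_{\rm GN}}\;\le\;(2r+1)\arctan\sqrt{\kappa(A)}. \tag{1}
$$

If $W\preceq H$ and $\kappa(A)<1$, the same holds with $\operatorname{artanh}$. The limit studied in [9] is the case $r=0$.

For every $r$, equality occurs for an OCP with block-wise rank-one errors. For small $\kappa_{\rm GN}$, the largest possible gain is therefore a factor of about $(2r+1)^2$. In one explicit example, a rank-one error lowers the rate from about $0.817$ to $1/16$.

A semidefinite Hessian error with $\kappa_{\rm GN}>0$ can never be compensated completely by a fixed Jacobian. An indefinite error sometimes can, even when the exact-Jacobian method is unstable. Throughout, sharpness refers to the class of problems, and we do not claim that the bounds are attained on each problem.

Section 2 defines the contraction rate and shows that the exact Jacobian need not minimize it. Section 3 proves the lower bounds, and Section 4 constructs the problems that attain them. Section 5 gives explicit case studies, and Section 6 concludes.

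## 2. Adjoint-based SQP with Inexact Jacobians

Let us consider the multiple shooting problem

$$
\begin{aligned}
\min_{w}\quad&\sum_{i=0}^{N}l_i(w_i)\\
\text{s.t.}\quad&x_0=\hat x_0,\\
&F_i(w_i)=x_{i+1},&&i=0,\dots,N-1,\\
&P_iw_i\le p_i,&&i=0,\dots,N,
\end{aligned}\tag{2}
$$

with smooth data, where $w_i=(x_i,u_i)\in\mathbb R^{n_{\rm x}+n_{\rm u}}$ for $i<N$ and $w_N=x_N$. As in [4, 9], we work near a local minimizer and regard the active set as fixed.

### 2.1 Local contraction rate

Let the $n$ columns of $Z_{\mathcal A}$ be an orthonormal basis for the null space of the initial value condition and the active path constraints. In these coordinates, we use the following matrices at the minimizer:

- $W\in\mathbb R^{n\times n}$ is the Hessian of the Lagrangian, and $H$ is its symmetric approximation.
- $J\in\mathbb R^{m\times n}$ is the Jacobian of the constraints $F_i(w_i)-x_{i+1}=0$, and $A$ is its approximation.

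We call $A$ *block-structured* if it arises from replacing each $\partial F_i/\partial w_i$ by some matrix $A_i$.

**Assumption 2.1.** The matrix $J$ has full row rank, and $d:=n-m\ge1$. Moreover $H\succeq0$, and both $W$ and $H$ are positive definite on $\ker J$.

These are the usual regularity conditions for the problem and for its convex QP subproblem. Define

$$
K=\begin{bmatrix}W&J^\top\\J&0\end{bmatrix},\qquad
K_A=\begin{bmatrix}H&A^\top\\A&0\end{bmatrix}. \tag{3}
$$

We call $A\in\mathbb R^{m\times n}$ *admissible* if $K_A$ is invertible. An adjoint-based SQP step applies the inverse of the approximate KKT matrix to the exact KKT residual. Its contraction rate is the spectral radius

$$
\kappa(A):=\rho\big(I-K_A^{-1}K\big). \tag{4}
$$

For a frozen Jacobian, the iteration converges locally with asymptotic rate $\kappa(A)$ if $\kappa(A)<1$, and it is unstable if $\kappa(A)>1$ [9, Theorem 3.7]. For Jacobian updates that converge to $A$, the same quantity is used in [9] to define the limiting rate. All our bounds concern (4).

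Let $\mu_1\ge\dots\ge\mu_d>0$ denote the generalized eigenvalues of $W$ relative to $H$ on $\ker J$.

### 2.2 Elimination of exact constraints

Two determinant identities will be used repeatedly. Let $B$ be a real matrix of full row rank $r$, let $Z$ be a basis matrix of $\ker B$, and let $B^+$ be a right inverse of $B$. Put $\omega=1/\det[Z\ \ B^+]$. The change of variables $[Z\ \ B^+]$ gives

$$
\det\begin{bmatrix}C\\B\end{bmatrix}=\omega\det(CZ),\qquad
\det\begin{bmatrix}G&B^\top\\B&0\end{bmatrix}=(-1)^r\omega^2\det(Z^\top GZ) \tag{5}
$$

for all complex matrices $C$ and $G$ of matching sizes.

**Lemma 2.2.** *Let Assumption 2.1 hold, let $A$ be admissible, and let $r=\operatorname{rank}(J-A)$. Restricting $W$ and $H$ to a suitable common subspace gives data with $r$ constraints and $d+r$ variables. These data satisfy Assumption 2.1, are admissible, and have the same $\mu_j$ and the same $\kappa(A)$.*

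*Proof.* Multiply $J$ and $A$ from the left by an orthogonal matrix, so that their last $m-r$ rows coincide. Restrict all matrices to the null space of these rows, which contains $\ker J$, and drop the rows. Denote the resulting matrices (3) by $K'$ and $K_A'$. By (5), there is a constant $c_0\neq0$ such that $\det K_A=c_0\det K'_A$ and

$$
\det(K-\nu K_A)=c_0(1-\nu)^{2(m-r)}\det(K'-\nu K_A').
$$

Only eigenvalues $\nu=1$ of $K_A^{-1}K$ are removed, and they do not affect (4). ∎

The same argument shows that keeping the active affine constraints in the KKT matrices, as in [9], does not change the rate. For $r=0$, we recover the known formula [10, 11]

$$
\kappa_{\rm GN}:=\kappa(J)=\max_j|1-\mu_j|. \tag{6}
$$

### 2.3 The exact Jacobian need not be optimal

On some problems, $\kappa_{\rm GN}$ cannot be improved. For example, if $W=\mu H$, then $K-\mu K_A$ is singular for every $A$, because $J-\mu A$ has a nontrivial kernel. In contrast, the next result needs only a nondegeneracy condition.

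**Proposition 2.3.** *Under Assumption 2.1, suppose that $\kappa_{\rm GN}>0$ and that exactly one index $j$ attains the maximum in (6). Let $(v,\lambda)$ be a real eigenvector of $K_J^{-1}K$ for $\mu_j$. Suppose that, at some stage $i<N$, the components $v_i$ of $Z_{\mathcal A}v$ and $\lambda_i$ of $\lambda$ are both nonzero. Then adding $\varepsilon\lambda_iv_i^\top$ to the $i$th exact Jacobian block gives $\kappa(A)<\kappa_{\rm GN}$ for all sufficiently small $\varepsilon$ with the sign of $\mu_j-1$.*

*Proof.* The eigenvalue $\mu_j\ne1$ is simple, and $Jv=0$. Differentiating the symmetric eigenvalue problem for $K-\nu K_A$ at $\varepsilon=0$ gives

$$
\frac{{\rm d}\nu}{{\rm d}\varepsilon}=-\frac{2\mu_j\|\lambda_i\|^2\|v_i\|^2}{v^\top Hv}<0 .
$$

For the stated sign of $\varepsilon$, this eigenvalue moves towards $1$. By continuity, all other eigenvalues remain at a distance less than $\kappa_{\rm GN}$ from $1$. ∎

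## 3. Lower Bounds for Arbitrary Jacobian Approximations

We first prove an inequality that involves all eigenvalues of a saddle point pencil. We then compress the pencil so that only a chosen set of Gauss-Newton modes remains.

Let $X,Y\in\mathbb C^{n\times n}$ be Hermitian positive definite, let $B_0,B_1\in\mathbb C^{r\times n}$, and let $d=n-r\geq 1$. For real $s$, put $B(s)=B_0+sB_1$ and

$$
L(s)=\begin{bmatrix}X+sY&B(s)^*\\B(s)&0\end{bmatrix}=L_0+sL_1. \tag{7}
$$

If $L_0$ is invertible, we write $M=L_0^{-1}L_1$. If $L(s)$ is invertible, then $B(s)$ has full row rank. In that case, $\gamma_1(s)\ge\dots\ge\gamma_d(s)>0$ denote the eigenvalues of $Y$ relative to $X$ on $\ker B(s)$. All complex functions below are principal branches.

### 3.1 Trace inequalities for saddle point pencils

The next proof adapts the maximum principle argument behind Bernstein-type inequalities for rational functions [3]. The determinant estimate in Step 1 is the one known from the special Lagrangian calibration [8].

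**Lemma 3.1.** *Suppose that $L_0$ is invertible and that none of the eigenvalues $t_1,\dots,t_{d+2r}$ of $M$ lies in $(-\infty,0)$. Then*

$$
\sum_{j=1}^d\arctan\sqrt{\gamma_j(1)}\le\sum_{i=1}^{d+2r}\operatorname{Re}\arctan\sqrt{t_i}. \tag{8a}
$$

*If also $|t_i|<1$ for all $i$, then $\gamma_1(-1)<1$ and*

$$
\sum_{j=1}^d\operatorname{artanh}\sqrt{\gamma_j(-1)}\le\sum_{i=1}^{d+2r}\operatorname{Re}\operatorname{artanh}\sqrt{t_i}. \tag{8b}
$$

*Proof.* We may assume that the data are real. Indeed, replacing each matrix $C$ by $\left[\begin{smallmatrix}\operatorname{Re}C&-\operatorname{Im}C\\\operatorname{Im}C&\operatorname{Re}C\end{smallmatrix}\right]$ doubles both sides of each inequality.

The matrix $L(s)$ is invertible for all $s\ge0$. By (5), for any basis $Z$ of $\ker B(s)$,

$$
q(s):=(-1)^r\det L(s)=q(0)\prod_i(1+t_is)=\omega^2\det\big(Z^\top(X+sY)Z\big) \tag{9}
$$

whenever $B(s)$ has full row rank. In particular, $q(0)>0$. Define

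$$
\ell(y)=\sqrt{q(0)}\,\prod_i\big(1-{\rm i}y\sqrt{t_i}\big).
$$

Each nonzero $\sqrt{t_i}$ has positive real part, so $\ell$ has no zeros in the closed upper half-plane. The $t_i$ are closed under conjugation, so $|\ell(y)|^2=q(y^2)$ for real $y$.

*Step 1: a bounded rational function.* Fix a real $s_0$ with $L(s_0)$ invertible. Choose a basis $Z_0$ of $\ker B(s_0)$ such that

$$
Z_0^\top XZ_0=I,\qquad Z_0^\top YZ_0=\Lambda^2,\qquad\Lambda=\operatorname{diag}\sqrt{\gamma_j(s_0)} .
$$

Define the polynomial

$$
h(y)=\det\begin{bmatrix}Z_0^\top X+{\rm i}y\Lambda^{-1}Z_0^\top Y\\B_0+y^2B_1\end{bmatrix}.
$$

Let $y$ be real and let $Z$ be a basis of $\ker B(y^2)$. By (5), $h(y)=\omega\det(C_1+{\rm i}C_2)$, where $C_1=Z_0^\top XZ$ and $C_2=y\Lambda^{-1}Z_0^\top YZ$. Both $X^{1/2}Z_0$ and $Y^{1/2}Z_0\Lambda^{-1}$ have orthonormal columns, so

$$
C_1^\top C_1+C_2^\top C_2\preceq Z^\top(X+y^2Y)Z .
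$$

The left-hand side is the mean of the positive semidefinite matrix $(C_1+{\rm i}C_2)^*(C_1+{\rm i}C_2)$ and its complex conjugate. By Minkowski's determinant inequality, its determinant is at least $|\det(C_1+{\rm i}C_2)|^2$.

Together with (9), this gives $|h(\pm y)|\le|\ell(y)|$ for real $y$. The rational function $g(y):=h(-y)/\ell(y)$ is thus bounded on the real line and has no poles above it. The maximum principle yields

$$
|g(y)|\le1\qquad\text{for }\operatorname{Im}y\ge0. \tag{10}
$$

*Step 2: proof of (8b).* Here $L(s)$ is also invertible on $[-1,0]$. By (9) and continuity, $X+sY$ remains positive definite on $\ker B(s)$ on this interval. Hence $\gamma_1(-1)<1$.

Take $s_0=-1$ and write $\gamma_j=\gamma_j(-1)$. With $Z=Z_0$, we have

$$
h(-{\rm i})=\omega\prod_j(1+\sqrt{\gamma_j}),\qquad q(-1)=\omega^2\prod_j(1-\gamma_j).
$$

Evaluating (10) at $y={\rm i}$ gives

$$
\prod_j\frac{1+\sqrt{\gamma_j}}{1-\sqrt{\gamma_j}}
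=\frac{h(-{\rm i})^2}{q(-1)}
\le\frac{|\ell({\rm i})|^2}{q(-1)}
=\prod_i\frac{|1+\sqrt{t_i}|}{|1-\sqrt{t_i}|}.
$$

Taking logarithms proves (8b).

*Step 3: proof of (8a).* Let $f(y)=\sum_j\arctan\big(y\sqrt{\gamma_j(y^2)}\big)$ for $y\ge0$. Fix $y_0>0$, take $s_0=y_0^2$, and write $\gamma_j=\gamma_j(s_0)$.

With $Z=Z_0$, we find $|h(-y_0)|^2=\omega^2\prod_j(1+y_0^2\gamma_j)=q(y_0^2)$. Thus $|g(y_0)|=1$. By (10), the derivative of $\log|g|$ at $y_0$ in the upward direction is nonpositive. Equivalently, $\operatorname{Im}(g'/g)(y_0)\ge0$. Since $h(-y)=\overline{h(y)}$ for real $y$, it follows that

$$
\operatorname{Im}\frac{h'}{h}(y_0)\le-\operatorname{Im}\frac{\ell'}{\ell}(y_0)
=\sum_i\operatorname{Re}\frac{\sqrt{t_i}}{1-{\rm i}y_0\sqrt{t_i}}
=\sum_i\operatorname{Re}\frac{\sqrt{t_i}}{1+t_iy_0^2}. \tag{11}
$$

The last equality results from averaging the terms for $t_i$ and $\bar t_i$.

We claim that the left-hand side of (11) equals $f'(y_0)$. Near $y_0$, choose a smooth basis $Z(y)$ of $\ker B(y^2)$ with $Z(y)^\top XZ(y)=I$ and $Z(y_0)=Z_0$. Its columns satisfy $z_j^\top Xz_j'=0$. Put $b_j=z_j^\top Yz_j'$ at $y_0$.

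By (5), $h(y)$ is a smooth nonzero real multiple of the determinant of $Z_0^\top XZ(y)+{\rm i}y\Lambda^{-1}Z_0^\top YZ(y)$. At $y_0$, this matrix equals $I+{\rm i}y_0\Lambda$. Jacobi's formula gives

$$
\operatorname{Im}\frac{h'}{h}(y_0)
=\operatorname{Im}\sum_j\frac{{\rm i}\big(\sqrt{\gamma_j}+y_0b_j/\sqrt{\gamma_j}\big)}{1+{\rm i}y_0\sqrt{\gamma_j}}
=\sum_j\frac{\sqrt{\gamma_j}+y_0b_j/\sqrt{\gamma_j}}{1+y_0^2\gamma_j}.
$$

On the other hand, $f(y)=\operatorname{tr}\Phi(Q(y))$, where $\Phi(x)=\arctan\sqrt x$ and $Q(y)=y^2Z(y)^\top YZ(y)$. Since $Q(y_0)$ is diagonal and positive definite,

$$
f'(y_0)=\sum_j\Phi'(y_0^2\gamma_j)\,\big(2y_0\gamma_j+2y_0^2b_j\big).
$$

This is the same sum, which proves the claim. Integrating (11) over $0<y_0<1$, with $f(0)=0$, gives (8a). ∎

### 3.2 Compression of the pencil

Restricting an indefinite pencil to an arbitrary subspace can move its eigenvalues far away. We avoid this by means of the finite-dimensional case of Pontryagin's theorem [6, Chapter 5]:

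*If $L_0$ is an invertible Hermitian matrix with $r$ negative eigenvalues and $L_0M$ is Hermitian, then $M$ has an $r$-dimensional complex invariant subspace on which $v^*L_0v\le0$.*

The *restriction* of (7) to a subspace $\mathcal X\subset\mathbb C^n$ with basis matrix $V$ is the pencil with data $V^*XV$, $V^*YV$, $B_0V$ and $B_1V$. We mark its matrices by a hat.

**Lemma 3.2.** *Suppose that $B_0$ has full row rank, and that $B_1-tB_0$ has full row rank for every $t\in\mathbb C$. Then $L_0$ is invertible, and $M$ has no eigenvalue in $(-\infty,0)$.*

*Moreover, every $p$-dimensional subspace $\mathcal V\subset\mathbb C^n$ lies in a subspace $\mathcal X$ of dimension at most $p+r$ whose restriction has two properties. The matrix $\hat L_0$ is invertible. Each eigenvalue of $\hat M$ is an eigenvalue of $M$ or lies between two real eigenvalues of $M$.*

*Proof.* For $s\ge0$, we have $X+sY\succ0$ and $B(s)$ has full row rank. Hence $L(s)$ is invertible, which proves the first statement.

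The form $[v,u]=u^*L_0v$ has $n$ positive and $r$ negative squares, and $M$ is self-adjoint for it. In particular, the spectrum of $M$ is closed under conjugation. Let $\mathcal N$ be the subspace given by Pontryagin's theorem. Its orthogonal companion $\mathcal N^\perp$ for this form is also invariant under $M$.

The form is nonnegative on $\mathcal N^\perp$, since otherwise there would be a nonpositive subspace of dimension $r+1$. By the Cauchy-Schwarz inequality, a vector $v\in\mathcal N^\perp$ with $[v,v]=0$ is orthogonal to $\mathcal N^\perp$. Such a vector therefore lies in $\mathcal N$.

*Step 1: $\mathcal N$ contains no nonzero vector $(0,\lambda)$.* Let $v=(0,\lambda)\in\mathcal N$ and $Mv=(x,\lambda')$. The second block row of $L_0Mv=L_1v$ gives $B_0x=0$. Hence $x^*Xx=[Mv,Mv]\le0$, and so $x=0$.

Thus $\mathcal N\cap(\{0\}\times\mathbb C^r)$ is invariant under $M$. If it were nonzero, it would contain an eigenvector. This would give $(B_1^*-tB_0^*)\lambda=0$ for some $t$ and some $\lambda\ne0$, contrary to the rank assumption.

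*Step 2: choice of $\mathcal X$.* Let $\mathcal X$ be spanned by $\mathcal V$ and the first components of the vectors in $\mathcal N$. Then $\dim\mathcal X\le p+r$, and $\mathcal S:=\mathcal X\times\mathbb C^r$ contains $\mathcal N$.

Suppose that $v=(x,\lambda)\in\mathcal S$ is orthogonal to $\mathcal S$. Then $v\in\mathcal N^\perp$ and $[v,v]=0$, so $v\in\mathcal N$. Orthogonality to $\{0\}\times\mathbb C^r$ gives $B_0x=0$, and hence $x^*Xx=[v,v]=0$. Step 1 now gives $v=0$. Therefore $\hat L_0$ is invertible.

*Step 3: location of the eigenvalues.* Let $t$ be an eigenvalue of $\hat M$ that is not an eigenvalue of $M$. There is a nonzero $v\in\mathcal S$ such that $(M-t)v$ is orthogonal to $\mathcal S$. For all $u\in\mathcal N$, we get $[v,(M-\bar t)u]=0$. Since $(M-\bar t)\mathcal N=\mathcal N$, this shows that $v\in\mathcal N^\perp$.

If $[v,v]=0$, then $v\in\mathcal N$, and so $(M-t)v\in\mathcal S$. Step 2 would give $(M-t)v=0$, which is a contradiction. Hence $[v,v]>0$ and $t=[Mv,v]/[v,v]$.

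This is a Rayleigh quotient of the self-adjoint operator that $M$ induces on the positive definite space $\mathcal N^\perp/(\mathcal N\cap\mathcal N^\perp)$. The eigenvalues of that operator are real eigenvalues of $M$, which completes the proof. ∎

### 3.3 Lower bounds on the contraction rate

For $c>0$, let us define

$$
\varphi_c(\nu)=\arctan\sqrt{\nu/c-1}\quad(\nu\ge c),\qquad
\psi_c(\nu)=\operatorname{artanh}\sqrt{1-\nu/c}\quad(0<\nu\le c). \tag{12}
$$

**Lemma 3.3.** *Let $0<\alpha\le1\le\beta$, and let $\nu\in\mathbb C$ satisfy $|\nu-1|\le\kappa<1$.*

*(i) If $t=\nu/\alpha-1\notin(-\infty,0)$, then $\operatorname{Re}\arctan\sqrt t\le\varphi_\alpha(1+\kappa)$.*

*(ii) If $t=1-\nu/\beta$, then $|t|<1$ and $\operatorname{Re}\operatorname{artanh}\sqrt t\le\psi_\beta(1-\kappa)$.*

*Proof.* In case (ii), $|t|\le1-(1-\kappa)/\beta$, and the power series of $\operatorname{artanh}$ has nonnegative coefficients.

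In case (i), the angle $\vartheta=\operatorname{Re}\arctan\sqrt t\in[0,\pi/2)$ satisfies

$$
\cos2\vartheta=\frac{1-|t|}{|1+t|}=\frac{\alpha-|\nu-\alpha|}{|\nu|}.
$$

We must show that this is at least $-\delta$, where $\delta=1-2\alpha/(1+\kappa)$.

If $\delta\le0$, use $\alpha-|\nu-\alpha|\ge2\alpha-1-\kappa\ge0$ and $|\nu|\le1+\kappa$. If $\delta>0$, the claim reads $|\nu-\alpha|\le\alpha+\delta|\nu|$. After squaring, it is equivalent to

$$
(1+\delta)|\nu|^2\le(1+\kappa)\big(\operatorname{Re}\nu+\delta|\nu|\big).
$$

The point $\nu$ lies in the disc with diameter $[0,1+\kappa]$. Hence $|\nu|^2\le(1+\kappa)\operatorname{Re}\nu$ and $|\nu|\le1+\kappa$, and these two bounds give the inequality. ∎

We can now state the main result.

**Theorem 3.4.** *Let Assumption 2.1 hold, and let $A$ be admissible with $\kappa(A)<1$. Let $r=\operatorname{rank}(J-A)$ and $1\le p\le d$.*

*(i) If $W\succeq\alpha H$ with $0<\alpha\le1$, then*

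$$
\sum_{j=1}^{p}\varphi_\alpha(\mu_j)\le(2r+p)\,\varphi_\alpha\big(1+\kappa(A)\big). \tag{13a}
$$

*(ii) If $W\preceq\beta H$ with $\beta\ge1$, then*

$$
\sum_{j=d-p+1}^{d}\psi_\beta(\mu_j)\le(2r+p)\,\psi_\beta\big(1-\kappa(A)\big). \tag{13b}
$$

*Proof.* By Lemma 2.2, it suffices to prove the inequalities with $r$ denoting the number of rows of $J$. Both sides are then continuous in $(W,H,A)$.

Take $c=\alpha$ and the upper signs in case (i). Take $c=\beta$ and the lower signs in case (ii). Define the pencil (7) by

$$
X=H,\qquad Y=\pm(W/c-H),\qquad B_0=A,\qquad B_1=\pm(J/c-A).
$$

We first arrange the assumptions of Lemma 3.2 by an arbitrarily small perturbation. To obtain $X,Y\succ0$, add $\varepsilon I$ to $H$, and in case (i) also add $2\varepsilon I$ to $W$.

The matrix $B_0=A$ has full row rank because it is admissible. The other rank condition says that $J-\nu A$ has full row rank for all $\nu\in\mathbb C$. Choose coordinates in which $J=[I\ \ 0]$, and write $A=[A'\ \ A'']$. By the Hautus test, the condition holds if $(A',A'')$ is controllable. Since $A''$ has $d\ge1$ columns, such pairs are dense [14].

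Now $L_0=K_A$ and $B(\pm1)=J/c$. The eigenvalues of $M$ lie in the disc

$$
\mathcal D=\{\pm(\nu/c-1):\ |\nu-1|\le\kappa(A)\},
$$

and the $\gamma_j(\pm1)$ are the numbers $\pm(\mu_j/c-1)$, arranged in decreasing order. Let $\mathcal V\subset\ker J$ be spanned by eigenvectors for the $p$ largest of them, and apply Lemma 3.2.

Since $\mathcal D$ is convex, the eigenvalues of $\hat M$ lie in $\mathcal D\setminus(-\infty,0)$. In case (ii), they also have modulus less than one. In both cases, $\hat L(\pm1)$ is therefore invertible, and the restriction of $J$ to $\mathcal X$ has rank $r$.

The kernel of this restriction contains $\mathcal V$ and has dimension $\dim\mathcal X-r\le p$. Hence it equals $\mathcal V$, and $\hat M$ has exactly $p+2r$ eigenvalues. Apply Lemma 3.1 to the restricted pencil, and bound each term on the right by Lemma 3.3. ∎

Note that the hypothesis of (ii) holds for some $\beta$ whenever $H\succ0$. The proof does not use the stage structure, so the theorem also covers dense Jacobian approximations and the collocation formulations in [9, Section 4].

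**Corollary 3.5.** *Let Assumption 2.1 hold, let $A$ be admissible, and let $r=\operatorname{rank}(J-A)$. Then*

$$
\kappa(A)\ge\tan^2\Big(\frac{\arctan\sqrt{\kappa_{\rm GN}}}{2r+1}\Big)\qquad\text{if }W\succeq H, \tag{14a}
$$

$$
\kappa(A)\ge\tanh^2\Big(\frac{\operatorname{artanh}\sqrt{\kappa_{\rm GN}}}{2r+1}\Big)\qquad\text{if }W\preceq H. \tag{14b}
$$

*In both cases, $\kappa(A)=0$ is impossible unless $\kappa_{\rm GN}=0$.*

*Proof.* For $r=0$, equality holds. For $r\ge1$, the right-hand sides are less than one, so we may assume $\kappa(A)<1$. Apply Theorem 3.4 with $p=1$ and with $\alpha=1$ or $\beta=1$. ∎

The rank $r$ can grow with the horizon, and then (14) becomes weak. The choice $p=d$ shows that a long horizon does not permit an unlimited gain if the Hessian error affects many modes.

**Corollary 3.6.** *Let Assumption 2.1 hold, let $W-H$ be semidefinite, and let $\kappa_{\rm GN}\le1$. Define the mean rate $\bar\kappa=\big(\frac1d\sum_j\sqrt{|1-\mu_j|}\big)^2$. Then every admissible $A$, with $r=\operatorname{rank}(J-A)$, satisfies*

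$$
\kappa(A)\ge\frac{\pi^2}{16}\,\frac{\bar\kappa}{(1+2r/d)^2}.
$$

*If no path constraint in (2) is active, then $r/d\le n_{\rm x}/n_{\rm u}$ for every horizon $N$.*

*Proof.* We may assume $\kappa(A)<1$. Put $C=1+2r/d$ and use Theorem 3.4 with $p=d$.

If $W\succeq H$, the claim follows from $\pi x/4\le\arctan x\le x$ on $[0,1]$. If $W\preceq H$, Jensen's inequality and the concavity of $\tanh$ give

$$
\sqrt{\bar\kappa}\le\tanh\big(C\operatorname{artanh}\sqrt{\kappa(A)}\big)\le C\sqrt{\kappa(A)}.
$$

Finally, without active path constraints we have $d=Nn_{\rm u}$ and $r\le Nn_{\rm x}$. ∎

## 4. Optimal Block-wise Rank-one Jacobian Errors

We now show that the bounds of Theorem 3.4 are attained without changing the block sparsity of the QP subproblem.

### 4.1 A least squares model problem

For $c,\mu>0$, consider the following instance of (2), with $n_{\rm x}=2$ and $n_{\rm u}=1$:

$$
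\begin{aligned}
\min\quad&\tfrac12\sum_{i=1}^{N-1}u_i^2+l_{c,\mu}(x_N)\\
\text{s.t.}\quad&x_0=0,\qquad x_1=(1,1)^\top u_0,\qquad x_{i+1}=x_i\quad(1\le i<N).
\end{aligned}\tag{15}
$$

The terminal cost is

$$
l_{c,\mu}(\xi,\eta)=\tfrac12\xi^2+\tfrac12\Big(1+\tfrac12(c-1)\xi^2+\tfrac12(\mu-c)\eta^2\Big)^2 .
$$

The origin is a KKT point with zero multipliers. At this point, the terminal blocks of the Gauss-Newton Hessian and of the exact Hessian are

$$
H_N=\operatorname{diag}(1,0),\qquad W_N=\operatorname{diag}(c,\mu-c).
$$

Both Hessians equal one on each of $u_1,\dots,u_{N-1}$, and all their other entries vanish. Thus Assumption 2.1 holds. The eigenvalues $\mu_j$ are $\mu$ and $N-1$ copies of $1$.

### 4.2 Construction of the Jacobian blocks

The first lemma is the standard extraction of elementary factors from a polynomial vector.

**Lemma 4.1.** *Let $v(\theta)$ be a polynomial of degree $r\ge1$ with coefficients in $\mathbb R^2$, and suppose that $v(\theta)\neq0$ for all $\theta\in\mathbb C$. Then there are a nonzero $D_0\in\mathbb R^2$ and rank-one matrices $D_1,\dots,D_{r-1}\in\mathbb R^{2\times2}$ such that*

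$$
v(\theta)=(I+\theta D_{r-1})\cdots(I+\theta D_1)\big(v(0)+\theta D_0\big).
$$

*Proof.* The case $r=1$ is immediate. For $r\geq 2$, let $e$ be the leading coefficient of $v$. There is a real $\theta_0\ne0$ such that $v(\theta_0)$ is not parallel to $e$. Otherwise, $v$ would be a nonconstant scalar polynomial times $e$, and it would have a complex zero.

Let $\Pi$ be the projector onto the span of $e$ along $v(\theta_0)$. Then

$$
\tilde v(\theta)=\frac{\Pi v(\theta)}{1-\theta/\theta_0}+(I-\Pi)v(\theta)
$$

is a polynomial of degree at most $r-1$, and $v(\theta)=(I-\theta\Pi/\theta_0)\tilde v(\theta)$. Hence $\tilde v$ has degree exactly $r-1$, has no zeros, and satisfies $\tilde v(0)=v(0)$. The claim follows by induction. ∎

**Lemma 4.2.** *Let $N=r\ge1$ in (15). Suppose that $\nu_\star>0$ satisfies either*

$$
\nu_\star>c\ \text{ and }\ \varphi_c(\mu)=(2r+1)\varphi_c(\nu_\star),
\qquad\text{or}\qquad
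\nu_\star<c\ \text{ and }\ \psi_c(\mu)=(2r+1)\psi_c(\nu_\star).
$$

*Then there is an admissible block-structured $A$, with a rank-one error in each block and $\operatorname{rank}(J-A)=r$, such that the spectrum of $K_A^{-1}K$ is $\{1,\nu_\star\}$.*

*Proof.* Put $\tau=\nu_\star-c\neq0$, and define the Chebyshev-type polynomials

$$
T(\sigma)=\sum_{j=0}^r\binom{2r+1}{2j}\sigma^{r-j}(-\tau)^j,\qquad
U(\sigma)=\sum_{j=0}^r\binom{2r+1}{2j+1}\sigma^{r-j}(-\tau)^j .
$$

They satisfy $(\sqrt\sigma\pm\sqrt{-\tau})^{2r+1}=\sqrt\sigma\,T(\sigma)\pm\sqrt{-\tau}\,U(\sigma)$. Multiplying these two identities gives

$$
\sigma T(\sigma)^2+\tau U(\sigma)^2=(\sigma+\tau)^{2r+1}. \tag{16}
$$

Since $T(-\tau)=(-4\tau)^r\ne0$, the polynomials $T$ and $U$ have no common zero.

Next, evaluate the two identities at $\sigma=c$. If $\tau>0$, the pair $(\sqrt c\,T(c),\sqrt\tau\,U(c))$ is a positive multiple of the cosine and sine of $(2r+1)\varphi_c(\nu_\star)=\varphi_c(\mu)\in(0,\pi/2)$. If $\tau<0$, the pair $(\sqrt c\,T(c),\sqrt{-\tau}\,U(c))$ is a positive multiple of the hyperbolic cosine and sine of $\psi_c(\mu)>0$. In both cases, $T(c)U(c)\ne0$ and

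$$
\mu-c=\tau\,U(c)^2/T(c)^2 . \tag{17}
$$

With $\theta=\nu/(1-\nu)$, so that $1+\theta=(1-\nu)^{-1}$, define

$$
v(\theta)=\frac1{(1-\nu)^r}\begin{bmatrix}T(c-\nu)/T(c)\\U(c-\nu)/U(c)\end{bmatrix}.
$$

This is a polynomial in $\theta$ with $v(0)=(1,1)^\top$. Its degree is $r$, because its coefficient of $\theta^r$ is $\big(T(c-1)/T(c),\,U(c-1)/U(c)\big)^\top\ne0$. It has no zero with $\theta\ne-1$, and its first component at $\theta=-1$ is $1/T(c)$. Lemma 4.1 therefore applies.

Replace the input column at stage $0$ by $(1,1)^\top-D_0$. Replace the state Jacobian at each stage $i\ge1$ by $I-D_i$. These errors occupy disjoint rows and columns, so their total rank is $r$. For $\nu\ne1$, the equation $(J-\nu A)w=0$ reads

$$
x_1=\big(v(0)+\theta D_0\big)u_0,\qquad x_{i+1}=(I+\theta D_i)x_i .
$$

Hence $x_N=v(\theta)u_0$.

The controls $u_1,\dots,u_{r-1}$ decouple from the pencil $K-\nu K_A$ and contribute only the eigenvalue $1$. The remaining pencil has size $4r+1$. Apply (5) to it, with the kernel vector normalized by $u_0=1$. Then $\omega=(1-\nu)^{2r}$ is the determinant of the state columns of $J-\nu A$. By (16) and (17), the determinant of the remaining pencil is

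$$
(1-\nu)^{4r}\,v(\theta)^\top(W_N-\nu H_N)\,v(\theta)
=\frac{(1-\nu)^{2r}(\nu_\star-\nu)^{2r+1}}{T(c)^2}.
$$

This polynomial has the full degree $4r+1$. Thus $K_A$ is invertible, and the spectrum is as claimed. ∎

### 4.3 Sharpness of the lower bounds

**Theorem 4.3.** *Let $0\le\kappa<1$, and let $r_1,\dots,r_p\ge0$ be integers with sum $r$. Consider one of the following cases:*

*(i) $0<\alpha\le1$, $\alpha<1+\kappa$, and $(2r_j+1)\varphi_\alpha(1+\kappa)<\pi/2$ for all $j$;*

*(ii) $\beta\ge1$ and $\beta>1-\kappa$.*

*Then there is a least squares problem (2), with $n_{\rm x}=2$, $n_{\rm u}=1$ and Gauss-Newton matrix $H$, that satisfies Assumption 2.1 and $W\succeq\alpha H$ or $W\preceq\beta H$, respectively. It has an admissible block-structured $A$ with errors of rank at most one in each block, $\operatorname{rank}(J-A)=r$ and $\kappa(A)=\kappa$. For this $A$, equality holds in (13a) or (13b), respectively.*

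*Proof.* In case (i), put $c=\alpha$ and $\nu_\star=1+\kappa$, and define $\mu^{(j)}$ by $\varphi_c(\mu^{(j)})=(2r_j+1)\varphi_c(\nu_\star)$. In case (ii), put $c=\beta$ and $\nu_\star=1-\kappa$, and use $\psi_c$ instead.

For each $j$, take a copy of (15) with $\mu=\mu^{(j)}$ and horizon $\max(r_j,1)$. Use the blocks of Lemma 4.2 if $r_j\ge1$, and the exact Jacobian if $r_j=0$.

Place the copies one after another in time, so that the terminal state of each is the initial state of the next. The initial state does not enter the dynamics of (15), so the pencil is the direct sum of the pencils of the copies. Its spectrum is $\{1,\nu_\star\}$, which gives $\kappa(A)=\kappa$.

The Hessian bound holds block by block. The $\mu^{(j)}$ are the $p$ largest reduced eigenvalues in case (i), and the $p$ smallest in case (ii). Summing their defining equations gives equality in (13). ∎

Taking $p=1$, with $\alpha=1$ or $\beta=1$, yields the following statement.

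**Corollary 4.4.** *For every $r\ge1$, the bound (14a) is attained for every $\kappa_{\rm GN}>0$, and (14b) is attained for every $\kappa_{\rm GN}\in(0,1)$. In each case, this happens for a problem (15) with horizon $N=r$ and a rank-one error in each Jacobian block.*

The constants do not improve if one requires $H\succ0$. Adding $\frac\varepsilon2\|w\|^2$ to the cost preserves the Hessian bounds, and all quantities depend continuously on $\varepsilon$.

We finally determine how much indefiniteness is needed for rate zero when $\mu_1>1$.

**Corollary 4.5.** *Let $\mu>1$ and $r\ge1$. The equation $\varphi_\alpha(\mu)=(2r+1)\varphi_\alpha(1)$ has a unique solution $\alpha_r(\mu)\in(0,1)$, and*

$$
\alpha_r(\mu)>\cos^2\frac{\pi}{4r+2},\qquad\alpha_1(\mu)=\frac{3+\mu^{-1/2}}4 .
$$

*For $\alpha\in(0,1]$, the following statements are equivalent:*

*(a) Some problem satisfying Assumption 2.1, $W\succeq\alpha H$ and $\mu_1=\mu$ has an admissible $A$ with $\operatorname{rank}(J-A)\le r$ and $\kappa(A)=0$.*

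*(b) $\alpha\le\alpha_r(\mu)$.*

*Proof.* Write $\alpha=\cos^2\vartheta$ with $0\le\vartheta<\pi/2$. Then $\varphi_\alpha(1)=\vartheta$ and $\varphi_\alpha(\mu)=\arccos(\mu^{-1/2}\cos\vartheta)$. The latter function of $\vartheta$ has derivative less than one.

Hence $(2r+1)\varphi_\alpha(1)-\varphi_\alpha(\mu)$ increases strictly with $\vartheta$, from a negative to a positive value. At its zero, $(2r+1)\vartheta<\pi/2$. For $r=1$, the zero satisfies $\mu^{-1/2}=\cos3\vartheta/\cos\vartheta=4\alpha-3$.

Now (a) implies (b) by (13a) with $p=1$. The converse follows from Lemma 4.2 with $c=\alpha_r(\mu)$ and $\nu_\star=1$. ∎

## 5. Explicit Case Studies

### 5.1 Optimal Jacobians for a single shooting interval

Take $N=1$ in (15), and replace the exact input column $(1,1)^\top$ by $(a_1,a_2)^\top$. Then $\det(K-\nu K_A)=(1-\nu)^2\chi(\nu)$, where

$$
\chi(\nu)=(c-\nu)(1-a_1\nu)^2+(\mu-c)(1-a_2\nu)^2 .
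$$

Each row of Table 1 can be checked by expanding this cubic.

**Table 1.** Contraction rates with exact and with optimal Jacobians.

| Hessian error | $c$ | $\mu$ | $(a_1,a_2)$ | $\chi(\nu)$ | $\kappa_{\rm GN}$ | $\kappa(A)$ |
|---|---|---|---|---|---|---|
| $W\succeq H$ | $1$ | $\frac{4913}{2704}$ | $(\frac{16}{13},\frac{48}{47})$ | $\frac{256}{169}(\frac{17}{16}-\nu)^3$ | $\frac{2209}{2704}\approx0.817$ | $\frac1{16}$ |
| $W\preceq H$ | $1$ | $\frac{27}{196}$ | $(\frac47,\frac{12}{13})$ | $\frac{16}{49}(\frac34-\nu)^3$ | $\frac{169}{196}\approx0.862$ | $\frac14$ |
| indefinite | $\frac78$ | $4$ | $(2,\frac65)$ | $4(1-\nu)^3$ | $3$ | $0$ |

Since $x_0$ is fixed, every block-structured approximation has $r\le1$ here. By Corollary 3.5, the rates in the first two rows are therefore optimal among all block-structured Jacobians.

In the third row, the Gauss-Newton method with exact Jacobians is unstable. With the constant inexact Jacobian, the iteration matrix is nilpotent. A fixed number of steps then reduces the error quadratically, so the method converges locally r-superlinearly. Neither its Hessian nor its Jacobian is asymptotically exact.

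### 5.2 Jacobian approximations without a limit

The lower bounds concern a single fixed or limiting matrix $A$, and they do not extend to periodic sequences. To see this, take $N=1$, $c=1$ and $\mu\ne1$, so that the Hessian error is semidefinite. Write $R_A=I-K_A^{-1}K$, and let $e$ be the unit vector of the coordinate $\eta$. Then

$$
K=K_J+(\mu-1)ee^\top,\qquad e^\top K_A^{-1}e=a_2^2/a_1^2\quad(a_1\neq0).
$$

With $z=K_J^{-1}e$, we get $e^\top z=1$, $Kz=\mu e$ and $R_J=(1-\mu)ze^\top$. It follows that

$$
R_JR_AR_J=(1-\mu)^2\big(1-\mu a_2^2/a_1^2\big)\,ze^\top .
$$

This product vanishes for $(a_1,a_2)=(1,\mu^{-1/2})$. Alternating between this Jacobian and the exact one gives local four-step quadratic convergence, although Corollary 3.5 excludes rate zero for every fixed Jacobian.

## 6. Conclusions and outlook

The exact-Jacobian rate recovered by block-wise TR1 updates is not, in general, the best rate available to adjoint-based SQP. For a semidefinite Hessian error, a fixed Jacobian error of rank $r$ can divide the circular or hyperbolic angle associated with the rate by at most $2r+1$. Block-wise rank-one errors attain this factor. Rate zero then requires $\kappa_{\rm GN}=0$, whereas an indefinite Hessian error can permit it even when the exact-Jacobian method is unstable.

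The optimal blocks constructed here depend on the exact Hessian at the solution, so they do not yet define a practical algorithm. It remains open whether an inexpensive update can find such blocks. The optimal rate for an individual OCP, and the best constant in terms of $n_{\rm x}/n_{\rm u}$ in Corollary 3.6, also remain to be determined.
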